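\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\lp}[1]{{}^{\bullet}\!#1}
\newcommand{\rp}[1]{#1^{\bullet}}
\begin{document}

\title{An $OPT+O(\sqrt{OPT})$ approximation for big two-bar charts packing and a 3/2-approximation for arbitrary charts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Two-Bar Charts Packing Problem (2-BCPP) asks for a shortest packing of two-bar charts into a strip of unit height. For big charts, which have a bar higher than 1/2, the best known guarantee was $4/3\cdot OPT+2/3$. We pack big charts in polynomial time into $OPT+O(\sqrt{OPT})$ cells, which also gives a polynomial-time approximation scheme for them. We prove that this order of the additive term is optimal unless P=NP. For arbitrary charts, where the known guarantee was $2\cdot OPT+1$, we give a polynomial 3/2-approximate algorithm, again optimal unless P=NP. We also obtain the asymptotic ratio $1+\ln(3/2)+\varepsilon$ for every fixed $\varepsilon>0$.
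\end{abstract}

\section{Introduction}
Scheduling two-year projects under a common annual production limit leads to the following problem, which Erzin et al.\ drew from the planning of oil and gas fields \cite{EMNP1,EMNP2}. A strip of height 1 is divided into unit cells. A two-bar chart (2-BC, or simply chart) must put its two bars, in the given order, into two adjacent cells. The bars in a cell may have total height at most 1. The goal is to use the minimum number $OPT$ of cells.

For arbitrary charts, Erzin, Melidi, Nazarenko and Plotnikov achieved length $2\cdot OPT+1$ \cite{EMNP1}. In \cite{EMNP2} they obtained the ratio 3/2 for big charts, i.e., charts with a bar higher than 1/2, and left a better estimate for arbitrary charts to future work. Erzin and Shenmaier lowered the ratio for big charts to 16/11 \cite{ES}. Erzin, Kononov, Melidi and Nazarenko then showed that this case is strongly NP-hard and reached $4/3\cdot OPT+2/3$ \cite{EKMN}. Nazarenko refined the analysis of several known algorithms \cite{Naz}, and Barkel and Delorme developed exact methods \cite{BD}. We know of no earlier ratio below 4/3 for big charts or below 2 for arbitrary charts.

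A close relative is two-dimensional vector packing. For it, Bansal, Eli\'a\v{s} and Khan obtained the ratio $3/2+\varepsilon$ \cite{BEK}, and Kulik, Mnich and Shachnai the randomized asymptotic ratio $4/3+\varepsilon$ \cite{KMS}. These results do not carry over directly, since giving each vector bin two cells of its own can nearly double the length.

We strengthen the main theorem of \cite{EMNP2} in two directions.
\begin{itemize}
\item For big charts, we achieve length $OPT+O(\sqrt{OPT})$ (Theorem~\ref{t1}) and ratio $1+\varepsilon$ for every fixed $\varepsilon>0$ (Corollary~\ref{c1}). For some $c>0$, achieving $OPT+c\sqrt{OPT}$ is NP-hard (Theorem~\ref{t2}).
\item For arbitrary charts, we achieve the asymptotic ratio $1+\ln(3/2)+\varepsilon$, where $1+\ln(3/2)<1.406$ (Theorem~\ref{t3}), and the absolute ratio 3/2 (Theorem~\ref{t4}).
\end{itemize}
All our algorithms are deterministic and, for fixed $\varepsilon$, polynomial. They use linear programming and, for arbitrary charts, heavy enumeration, so they are much slower than those of \cite{EMNP1,EMNP2,EKMN}.

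Section 2 states the problem and reduces it to the choice of a partition. Section 3 presents the algorithm $M_f$ for big charts, and Section 4 shows that its estimate is tight. Sections 5 and 6 present the algorithms $A_\delta$ and $A$ for arbitrary charts. Section 7 concludes.

\section{Formulation of the problem}
We are given a set $S$ of $n$ charts. Chart $i$ has rational heights $a_i,b_i\in(0,1]$ and \emph{area} $w_i=a_i+b_i$. It is \emph{big} if $\max\{a_i,b_i\}>1/2$. For $X\subseteq S$, put $a(X)=\sum_{i\in X}a_i$ and $b(X)=\sum_{i\in X}b_i$.

\begin{definition}
A \emph{block} is a possibly empty set $X\subseteq S$ with $a(X),b(X)\le1$. A sequence $X_1,\dots,X_k$ is a \emph{chain} if $b(X_j)+a(X_{j+1})\le1$ for all $j<k$.
\end{definition}

\begin{definition}
A \emph{packing of length} $L$ is a chain of blocks $X_1,\dots,X_{L-1}$ that partition $S$. The charts of $X_j$ occupy the cells $j$ and $j+1$.
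\end{definition}

The 2-BCPP asks for a packing of minimum length $OPT=OPT(S)$. This agrees with \cite{EMNP2}, since empty cells can be removed. The total area is at most $OPT$. Exchanging $a$ with $b$ and reversing all chains is a symmetry of the problem, which we call \emph{reflection}.

Write $[P]=1$ if the statement $P$ holds and $[P]=0$ otherwise. For $t\in[0,1]$ and a family $\mathcal B$ of blocks, let
$$
\varphi_t(X)=[a(X)>t]+[b(X)>1-t],\qquad F_t(\mathcal B)=\sum_{X\in\mathcal B}\varphi_t(X),
$$
and let $\Phi(\mathcal B)=\max_tF_t(\mathcal B)$. We use chains and this notation for any objects that have two heights in $[0,1]$.

\begin{property}\label{p1}
If $a+b\le1$, then $[a>t]+[b>1-t]\le1$. Hence a chain $X_1,\dots,X_k$ has $F_t\le[a(X_1)>t]+(k-1)+[b(X_k)>1-t]$. In particular, the blocks of a packing of length $L$ have $\Phi\le L$.
\end{property}

The converse holds up to one cell. This is a min--max form of the known fact that charts can be linearly ordered with an error of one cell \cite{EKNS}. The proof is in the spirit of Gilmore and Gomory \cite{GG}.

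\begin{lemma}\label{order}
Given a partition $\mathcal B$ of $S$ into blocks, one can build in polynomial time a packing of length at most $\Phi(\mathcal B)+1$.
\end{lemma}
\begin{proof}
Let $N=\Phi(\mathcal B)$. The number of nonempty blocks is $F_0\le N$, so with empty blocks we may assume $|\mathcal B|=N$. Let $\alpha_1\ge\dots\ge\alpha_N$ be the first heights and $\beta_1\ge\dots\ge\beta_N$ the second heights. Then $\alpha_k+\beta_{N+1-k}\le1$ for all $k$. Otherwise any $t\in(1-\beta_{N+1-k},\alpha_k)$ would give $F_t\ge N+1$. So sorting yields a permutation $\sigma$ of $\mathcal B$ with $b(X)+a(\sigma X)\le1$ for all $X$.

Write each cycle of $\sigma$ as a chain $X,\sigma X,\dots$. Its last block has second height at most $1-a(X)$. Concatenating these chains in non-increasing order of $a(X)$ therefore gives one chain of $N$ blocks.\qed
\end{proof}

\section{Algorithm $M_f$}
In this section we assume only that \emph{no block contains three charts}. This holds if every chart has a bar of height at least 1/2, because among three such charts two have this bar on the same side.

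Let $G=(S,E)$ be the graph whose edges are the two-chart blocks. Partitions into blocks correspond to matchings in $G$. Let $P(G)$ be the convex hull of the matchings. Consider the program that minimizes $z$ over $x\in P(G)$ subject to
\begin{equation}\label{lp1}
\sum_{i\in S}\varphi_t(i)+\sum_{e=\{i,j\}\in E}x_e\bigl(\varphi_t(e)-\varphi_t(i)-\varphi_t(j)\bigr)\le z,\qquad t\in[0,1].
\end{equation}
For a matching, the left side is $F_t$ of the corresponding partition. So the optimum is at most $OPT$, by Property~\ref{p1}.

There are $O(n^2)$ distinct inequalities in (\ref{lp1}). By the ellipsoid method \cite{GLS}, one can optimize over $P(G)$ with polynomially many extra inequalities in polynomial time. One can also write a rational point of $P(G)$ as a convex combination of at most $|E|+1$ matchings in polynomial time \cite{GLS}.

Algorithm $M_f$ solves this program, rounds the solution to a matching by Lemma~\ref{round} below, and applies Lemma~\ref{order}.

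Fix six linear orders on the edges of a graph. A \emph{prefix} is an initial segment of one of them. For a vector $x$ and a set of edges $J$, put $x(J)=\sum_{e\in J}x_e$. We merge matchings in pairs and cut long alternating paths, as Arora, Frieze and Kaplan do \cite{AFK}. Within a merge we repeatedly group and halve, in the manner of Karmarkar and Karp \cite{KK}.

\begin{lemma}\label{half}
Given matchings $M,M'$ with $|M|+|M'|\le m$, one can find in polynomial time a matching $M''$ such that, for every prefix $J$,
$$
\Bigl||M''\cap J|-\tfrac12\bigl(|M\cap J|+|M'\cap J|\bigr)\Bigr|\le90\sqrt m.
$$
\end{lemma}
\begin{proof}
Start with the average $y$ of the two incidence vectors. Call an edge \emph{active} if $0<y_e<1$. We change only active edges and maintain this invariant: if two adjacent edges both have positive values, then these values sum to 1.

An edge adjacent to an active edge is thus active or has value 0. Each component of active edges is an alternating path or cycle, with some value $\lambda$ on its $M$-edges and $1-\lambda$ on its $M'$-edges. Changing $\lambda$ within $[0,1]$ preserves the invariant, and so does setting an edge to 0.

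Consider a round with $s>0$ active edges, and let $\ell=\lceil\sqrt s\rceil$. Along every component with more than $\ell$ edges, set the edges number $1,\ell+1,2\ell+1,\dots$ to 0. This affects at most $2s/\ell\le2\sqrt s$ edges and leaves components of at most $\ell$ edges.

In each order, cut the remaining active edges into consecutive groups of $12\ell$ edges and a smaller remainder. Require that the $y$-value of every full group stay unchanged. These are at most $s/(2\ell)$ linear equations on the parameters $\lambda\in[0,1]$. Move to a vertex of the resulting nonempty polytope. At most $s/(2\ell)$ parameters remain fractional, so at most $s/2$ edges remain active.

The round changes $y(J)$ by at most $2\sqrt s+12\ell\le26\sqrt s$ for each prefix $J$. After $O(\log m)$ rounds, $y$ is integral, and by the invariant it is a matching. The total change is at most $26\sqrt m\sum_{k\ge0}2^{-k/2}\le90\sqrt m$.\qed
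\end{proof}

\begin{lemma}\label{round}
Given a rational $x\in P(G)$, one can find in polynomial time a matching $M$ with $\bigl||M\cap J|-x(J)\bigr|=O(\sqrt n)$ for every prefix $J$.
\end{lemma}
\begin{proof}
Write $x$ as a convex combination of at most $n^2$ matchings. Take a power of two $K\in[n^3,2n^3]$, round the coefficients down to multiples of $1/K$, and give the lost weight to the empty matching. Every prefix value changes by at most 1, and we now have an average of $K$ matchings.

Suppose we have $2h$ matchings. Split them into $h$ pairs and put each pair into its own copy of $G$. This gives two matchings in the disjoint union of $h$ copies, with at most $hn$ edges in total. Extend each order by listing the copies of an edge consecutively. A single application of Lemma~\ref{half} to this union yields $h$ matchings of $G$. On every prefix, their average differs from the old average by at most $90\sqrt{hn}/h=90\sqrt{n/h}$.

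Repeat this for $h=K/2,K/4,\dots,1$. The errors form a geometric series with sum $O(\sqrt n)$.\qed
\end{proof}

\begin{theorem}\label{t1}
If no block contains three charts, in particular if all charts are big, then $M_f$ builds in polynomial time a packing of length at most $OPT+C\sqrt{OPT}$, where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Order the edges $e=\{i,j\}$, $i<j$, non-increasingly by each of the six keys $a(e)$, $b(e)$, $a_i$, $b_i$, $a_j$, $b_j$. For every $t$, the sum over the edges in (\ref{lp1}) is a signed sum of six prefix values. By Lemma~\ref{round}, the rounded partition has $\Phi\le OPT+O(\sqrt n)$. Since $n\le2\cdot OPT$, Lemma~\ref{order} completes the proof.\qed
\end{proof}

\begin{corollary}\label{c1}
Under the same assumption, a $(1+\varepsilon)$-approximate packing can be found in time $2^{O(1/\varepsilon^2)}$ times a polynomial in the input size.
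\end{corollary}
\begin{proof}
If $n\ge2C^2/\varepsilon^2$, then $C\sqrt{OPT}\le\varepsilon\cdot OPT$, and we run $M_f$. Otherwise we solve the problem exactly by dynamic programming over the $2^{O(n)}$ pairs consisting of the set of packed charts and the last block.\qed
\end{proof}

\section{Tightness of the estimate}
\begin{theorem}\label{t2}
There is $c>0$ such that, given $n$ big charts, it is NP-hard to distinguish $OPT=n$ from $OPT>n+c\sqrt n$. Hence, unless P=NP, no polynomial algorithm packs every set of big charts into at most $OPT+c\sqrt{OPT}$ cells.
\end{theorem}
\begin{proof}
Consider CNF formulas with $m$ clauses, in which every clause has three distinct variables and every variable occurs five times. For some $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses \cite{Feige}.

Add two new variables to each clause. Call a clause \emph{exact} under an assignment if precisely three of its five literals are true. In the first case, some assignment makes all clauses exact. In the second, every assignment leaves at least $\gamma m$ clauses inexact.

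\emph{Cycles.} For a variable with $o$ occurrences, take the boundary cycle of a grid rectangle $[x_0,x_0+2mo]\times[0,2]$. Place these rectangles in a row at distance 2 from each other. Let $U$ and $V$ be the integer boundary points with even and odd coordinate sum. Two of these points are at distance 1 exactly when they are neighbours on a cycle. Summing over the variables,
$$
|U|=|V|=q=\sum(2mo+2)\le20m^2.
$$
The \emph{direction} of an edge $uv$, with $u\in U$ and $v\in V$, is $u-v$. Each cycle has two perfect matchings, which we associate with the two truth values. Each of them has $mo$ edges of each direction $(\pm1,0)$ and one edge of each direction $(0,\pm1)$.

Label each matching as follows. For an occurrence of the variable in clause $j$, take $m$ unlabelled edges of direction $(1,0)$. Label them $2j+1$ if the truth value of the matching makes the literal true, and $2j$ otherwise. Give the negative of this label to $m$ unlabelled edges of direction $(-1,0)$. Vertical edges get the label 0.

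The labels of each matching sum to zero. So, walking around the cycles, we find polynomially bounded integers $\pi(\cdot)$ such that $\pi(u)-\pi(v)$ is the label of each edge $uv$. Put
$$
B=4\max|\pi|+1,\quad s(x,y)=B(5x+y)+\pi(x,y),\quad d(u,v)=s(u)-s(v).
$$
If $u-v=(\Delta_x,\Delta_y)$, then $|d(u,v)-B(5\Delta_x+\Delta_y)|<B/2$. Since $|\Delta_y|\le2$, the pair $uv$ is an edge exactly when $d(u,v)$ lies in one of the four \emph{windows} $(kB-B/2,\,kB+B/2)$, $k=\pm1,\pm5$.

Define a multiset $T$. For each clause $j$, it contains $3m$ copies of each of $\pm(5B+2j+1)$ and $2m$ copies of each of $\pm(5B+2j)$. For each variable, it contains $B$ and $-B$. Then $|T|=q$, and $T$ lies in the windows. An assignment that makes all clauses exact gives a perfect matching whose multiset of values $d$ is $T$.

\emph{Charts.} Let $D=2\max|s|+1$ and $\theta=1/(100D)$. All values $d(u,v)$ and all elements of $T$ lie in $(-D,D)$. Take the following $n=4q$ big charts:
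\begin{align*}
&(0.7+\theta s(u),\ 0.2-\theta s(u)),\quad u\in U; &&(1,\ 0.1-\theta k),\quad k\in T;\\
&(0.2-\theta s(v),\ 0.7+\theta s(v)),\quad v\in V; &&(0.1+\theta k,\ 1),\quad k\in T.
\end{align*}
The only blocks with more than one chart are the pairs $\{u,v\}$. Such a pair has heights $(0.9+\theta d,\,0.9-\theta d)$, where $d=d(u,v)$.

No cell holds two bars higher than 1/2, so $OPT\ge n$. If the formula is satisfiable, put each pair of the above perfect matching between the two charts with $k=d$. Each such chain takes four cells, so $OPT=n$.

\emph{The second case.} Take a packing of length $n+r$ with $\mu$ pairs. It has $4q-\mu$ nonempty blocks. For $\tau\in\mathbb Z+1/2$, let $N(\tau)$ be the number of pairs with $d<\tau$, and let $T(\tau)$ be the number of elements of $T$ below $\tau$. For $|\tau|<D$, counting first and second bars gives
\begin{align*}
F_{0.05}&=(4q-\mu)+q,\\
F_{0.9+\theta\tau}&=\bigl(q+\mu-N(\tau)\bigr)+\bigl(3q-\mu+T(\tau)\bigr),\\
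F_{0.1+\theta\tau}&=\bigl(4q-\mu-T(\tau)\bigr)+\bigl(q+N(\tau)\bigr).
\end{align*}
Each of these is at most $4q+r$ by Property~\ref{p1}. Hence $0\le q-\mu\le r$ and $|N(\tau)-T(\tau)|\le r$. The first inequality extends the second to $|\tau|>D$. So, in any interval with half-integer or infinite ends, the number of values $d$ of the pairs and the number of elements of $T$ differ by at most $2r$.

The complement of the windows consists of five such intervals, so at most $10r$ pairs are not edges. Thus at most $11r$ points of $U$ are not paired along an edge. It follows that on all but at most $11r$ cycles, the pairs form one of the two perfect matchings. Give these variables the corresponding truth values, and set the others arbitrarily. The others occur in at most $55r$ clauses.

Suppose that $r<\gamma m/55$. Then some inexact clause $j$ has all five of its cycles perfectly matched. The number of pairs with $d=5B+2j+1$ is $m$ times the number of true literals in clause $j$. It therefore differs from $3m$ by at least $m$. So $m\le2r$, a contradiction.

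Hence $r\ge\gamma m/55$. Since $n\le80m^2$, we may take $c=\gamma/500$.\qed
\end{proof}

\section{Algorithm $A_\delta$}
From now on the charts are arbitrary. Fix $\delta\le1/10$ such that $1/\delta$ is a positive integer. In this section, the constants in $O(\cdot)$ depend on $\delta$.

We follow the Round-and-Approx scheme of Bansal, Caprara and Sviridenko \cite{BCS}, in the form for rounded items due to Bansal and Khan \cite{BK}. The use of slack in one coordinate for rounding comes from \cite{BEK}, and linear grouping from \cite{FL}. We prove everything we need. The main new step is Lemma~\ref{pad}.

\begin{definition}
Sort the charts of area less than $\delta$ by $r_i=a_i/w_i$. Cut this list greedily into consecutive groups of area in $[\delta,2\delta)$, with possibly one smaller last group. Replacing each group $X$ by one chart $(a(X),b(X))$ gives the \emph{glued instance} $S_\delta$.
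\end{definition}

\begin{definition}
A \emph{slot} is a pair $(a_i,b_j)$, where $i$ and $j$ are charts. A chart \emph{fits} a slot if it is no larger in either coordinate. A \emph{template} is a multiset of at most $2/\delta$ slots whose two sums, called its heights, are at most 1. A family of templates \emph{holds} a set of charts if these charts can be assigned to distinct slots that they fit.
\end{definition}

Algorithm $A_\delta$ has four steps.
\begin{enumerate}
\item Replace $S$ by $S_\delta$. If a chart of area less than $\delta$ remains, remove it and give it two cells of its own.
\item Choose a family $\mathcal C$ of blocks by Lemma~\ref{sample}. Let $R$ be the set of charts that it does not cover.
\item Enumerate the families of at most $n$ templates with at most $K+1$ distinct members, where $K$ is the constant of Lemma~\ref{temp}. Among those that hold $R$, take one with the least $\Phi$. It partitions $R$ into blocks.
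\item Apply Lemma~\ref{order} to the blocks from steps 2 and 3.
\end{enumerate}
Step 3 examines $n^{O(1)}$ families and tests each by bipartite matching.

\begin{lemma}\label{glue}
$OPT(S_\delta)\le L+2\lceil8\delta L\rceil$, where $L=OPT(S)$.
\end{lemma}
\begin{proof}
Remove the charts of area less than $\delta$ from an optimal packing, and let $c_j$ be the free height of cell $j$. For a set $I$ of charts, consider the program
$$
\max\sum_{i\in I}\sum_{j=1}^{L-1}w_ix_{ij},\qquad \sum_jx_{ij}\le1,\qquad \sum_{i\in I}(a_ix_{ij}+b_ix_{i,j-1})\le c_j,
$$
with $x\ge0$ and $x_{i0}=x_{iL}=0$. By duality, its value is
$$
\min_{y\ge0}\Bigl(\sum_jc_jy_j+\sum_{i\in I}w_ih_y(r_i)\Bigr),
$$
where $h_y(r)=\max\{0,\ \max_{j<L}(1-ry_j-(1-r)y_{j+1})\}$. On $[0,1]$, the function $h_y$ is convex with values in $[0,1]$, so its total variation is at most 2.

The ratio $r$ of a glued chart lies in the interval spanned by the ratios of its group, and these intervals have disjoint interiors. Hence, for every $y$, gluing changes the dual objective by at most $2\delta\cdot2$. For the removed charts, the value of the program is their total area $W$. For the glued charts, it is therefore at least $W-4\delta$.

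Take a basic optimal solution for the glued charts, with slack variables added. It has at most $|I|+L$ positive variables. Every chart accounts for at least one, and a chart with a fractional $x_{ij}$ for at least two. So at most $L$ charts are fractional.

Keep the integrally placed charts. The others have area at most $4\delta+2\delta L\le4\delta L$. Gather them greedily into blocks of area at most 1. All these blocks but the last have area above 1/2, so there are at most $\lceil8\delta L\rceil$ of them. Give each two new cells.\qed
\end{proof}

In Lemmas~\ref{pad}--\ref{sample}, $S$ is the instance after step 1, so \emph{every chart has area at least} $\delta$. A block then has at most $2/\delta$ charts, and $\delta n\le OPT$. Put $\eta=\delta/10$.

\begin{definition}
For a nonempty block $X$, let $\lp X$ denote $X$ with the heights $(a(X)+\eta,\,b(X))$, and let $\rp X$ denote $X$ with the heights $(a(X),\,b(X)+\eta)$. These are \emph{padded blocks}, provided their heights are at most 1. A \emph{padded partition} consists of padded blocks and single charts.
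\end{definition}

\begin{lemma}\label{pad}
$S$ has a padded partition with $\Phi\le\frac32OPT+3$.
\end{lemma}
\begin{proof}
\emph{Splitting one block.} Let $|X|\ge2$. Choose $i\in X$ with $a_i\le b_i$ if there is one, and any $i\in X$ otherwise. Put $P=X\setminus\{i\}$. Then $b(P)+a_i\le\max\{b(X),a(X)\}\le1$.

If $a_i\ge\eta$, the \emph{split} of $X$ is the chain $\lp P,\,i$. Otherwise $b_i>9\eta$, and the split is the chain $\rp P,\,i$. In both cases, it begins with a height at most $a(X)$ and ends with $b_i\le b(X)$.

\emph{Two consecutive blocks.} Call $t$ \emph{inner} if $5\eta\le t\le1-5\eta$, and \emph{outer} otherwise. We claim that every chain $X,Y$ of two disjoint blocks satisfies one of the following.
\begin{itemize}
\item[(O)] $X\cup Y$ has a padded partition with $F_t\le[a(X)>t]+2+[b(Y)>1-t]$ for all $t$.
\item[(E)] We have $a(X),b(Y)>1-4\eta$, and $X\cup Y$ has two padded partitions. The first has $F_t\le4$ for all $t$. The second has $F_t\le5$ for inner $t$ and $F_t\le3$ for outer $t$.
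\end{itemize}
By Property~\ref{p1}, (O) follows from a chain of at most three members that begins with a height at most $a(X)$ and ends with a height at most $b(Y)$. In each case below, we assume that the earlier cases do not apply.

\emph{Case 1: one block has at most one chart.} Split the other if it has two or more.

\emph{Case 2: $b(X),a(Y)\le1-\eta$.} Take the chain $\rp X,\,\emptyset,\,\lp Y$.

Now $a(Y)<\eta$ or $b(X)<\eta$. The claim is invariant under reflection together with $t\mapsto1-t$, so let $a(Y)<\eta$. Take $P$ and $i$ from the split of $X$.

\emph{Case 3: $b(P)\ge\eta$.} Take the split of $X$ followed by $\lp Y$. This is a chain, since $b_i+\eta\le b(X)$.

\emph{Case 4: $a_i\le a(Y)$.} Take the chain $\rp P,\,\lp Y$ and, separately, the chart $i$. Since $a_i+b_i\le a(Y)+b(X)\le1$, we have $\varphi_t(i)\le1$, and (O) holds.

Now $b(P)<\eta$ and $a_i>a(Y)$. Choose any $j\in Y$ and put $Q=Y\setminus\{j\}$. All areas are at least $10\eta$, so $a(P)$, $b_j$ and $b(Q)$ exceed $9\eta$. Also, $b_i+a_j\le1$.

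\emph{Case 5: $a_i+b(Q)\le1-2\eta$.} Take the chain $\rp{(P\cup Q)},\,i,\,j$. It begins with $a(P)+a(Q)\le a(P)+a_i=a(X)$.

\emph{Case 6: $a(P)+b_j\le1-2\eta$.} Take the chain $i,\,j,\,\lp{(P\cup Q)}$. It ends with $b(P)+b(Q)\le b_j+b(Q)=b(Y)$.

\emph{Case 7: both of these sums exceed $1-2\eta$.} We verify (E). Adding the sums gives $a(X)+b(Y)>2-4\eta$, so both terms exceed $1-4\eta$. Also, $a_i>1-2\eta-b(Q)\ge b_j-2\eta>7\eta$, so $a(P)<1-7\eta$. The two partitions are
$$
\{\rp P,\ i,\ j,\ \lp Q\}\qquad\text{and}\qquad\{\lp{(P\cup Q)},\ i,\ j\}.
$$
In both, all heights except possibly $b_i$ are at most $1-5\eta$.

If $t>1-5\eta$, then no first height contributes to $F_t$. If $t<5\eta$, then $b_i$ is the only second height that can contribute, and it cannot do so together with $a_j$. So for outer $t$, the value $F_t$ is at most the number of parts, which is 4 or 3, respectively.

For inner $t$, heights below $2\eta$ do not contribute. This excludes $a_j$, so the second partition has $F_t\le5$. In the first, only $a(P)$, $a_i$, $b_i$, $b_j$ and $b(Q)$ remain. If $t\ge1/2$, at most one of $a(P),a_i$ contributes. If $t\le1/2$, at most one of $b_j,b(Q)$ does. So $F_t\le4$, and the claim is proved.

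\emph{The whole packing.} Divide the $OPT-1$ blocks of an optimal packing into groups from left to right, appending at most two empty blocks if needed. If the next two blocks $X,Y$ satisfy (O), they form a group and we use the partition from (O). Otherwise they form a group with the following block $Z$. In that case we use a partition from (E), together with $\lp Z$ if $Z\ne\emptyset$. Successive groups of three use the first and the second partition of (E) alternately.

Fix $t$. For a group, let $W$ be the original block that precedes it (empty for the first group), and let $W'$ be its last original block. Charge the group
$$
F_t(\text{its padded partition})+[b(W)>1-t]-[b(W')>1-t].
$$
The brackets telescope, so the total $F_t$ exceeds the sum of the charges by at most 1.

A group of two is charged at most $[b(W)>1-t]+[a(X)>t]+2\le3$. In a group of three, $b(W),a(Z)<4\eta$. Its charge is thus at most $F_t$ of the partition from (E) plus $[4\eta>1-t]+[5\eta>t]$. These brackets add nothing for inner $t$ and at most 1 for outer $t$. So the two variants are charged at most 4 and 5 for inner $t$, and at most 5 and 4 for outer $t$.

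By the alternation, the charges sum to at most 3/2 per block, plus 1/2. Hence $F_t\le\frac32(OPT+1)+\frac12+1$.\qed
\end{proof}

\begin{lemma}\label{temp}
There is a constant $K=K(\delta)$ such that $S$ is held by a family $\mathcal T$ of templates with at most $K$ distinct members and $\Phi(\mathcal T)\le(\frac32+\delta)OPT+O(1)$.
\end{lemma}
\begin{proof}
Take the partition of Lemma~\ref{pad}. Put $\kappa=\delta^2/20$ and $g=\lceil\delta^2\kappa n/6\rceil$.

Divide the charts of all blocks of the form $\rp X$ into $1/\kappa$ classes according to $\lceil b_i/\kappa\rceil$. Sort each class by non-increasing $a_i$ and cut it into groups of $g$ charts, the last possibly smaller. Replace each chart by the slot formed by the least first height in its group and the greatest second height in its class. Since $(2/\delta)\kappa=\eta$, each block becomes a template whose heights are at most the padded heights. The charts of each group except the first fit the slots of the preceding group.

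Treat the blocks $\lp X$ symmetrically. The first groups contain at most $2g/\kappa$ charts in total. Give each of these charts a \emph{universal} template, which has the single slot $(\max_ia_i,\max_ib_i)$. This adds at most $4g/\kappa$ to $\Phi$.

Sort the unpadded single charts by $a_i$, cut them into groups of $g$, and round each first height up to the maximum of its group. Do the same, independently, for the second heights. This gives one-slot templates. For fixed $t$, the contribution to $F_t$ changes in at most one group of each order, so $\Phi$ grows by at most $2g$.

The total increase is at most $6g/\kappa\le\delta^2n+O(1)\le\delta\cdot OPT+O(1)$. Since $n/g=O(1)$, there are $O(1)$ distinct slots, and hence $O(1)$ distinct templates.\qed
\end{proof}

Fix a rational $\alpha\in[\ln\frac32,\,\ln\frac32+\delta]$. We regard charts as points of the plane, and call a product of two intervals a \emph{box}.

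\begin{lemma}\label{sample}
One can find in polynomial time a family $\mathcal C$ of disjoint blocks with $\Phi(\mathcal C)\le\alpha\cdot OPT+O(n^{5/6})$ such that the set $R$ of uncovered charts satisfies
$$
|R\cap\Pi|\le\tfrac23|S\cap\Pi|+O(n^{5/6})\quad\text{for every box }\Pi.
$$
\end{lemma}
\begin{proof}
Introduce a variable $x_X\ge0$ for each nonempty block, and minimize $z$ subject to
$$
\sum_{X\ni i}x_X=1\quad(i\in S),\qquad\sum_Xx_X\varphi_t(X)\le z\quad(t\in[0,1]).
$$
This program has polynomial size, and its optimum is at most $OPT$. Take an optimal solution, and note that $\sum_Xx_X\le n$. Choose each block independently with probability $\alpha x_X$. Each chart stays uncovered with probability at most $e^{-\alpha}\le2/3$.

Let $k=\lceil n^{1/6}\rceil$. We track $O(k^2)$ random counts of two kinds.
\begin{itemize}
\item Sort the blocks by non-increasing $a(X)$ and cut the list into at most $k+1$ segments of $x$-weight at most $n/k+1$. Do the same for $b(X)$. Count the chosen blocks in each segment.
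\item Sort the charts by $a_i$ and cut the list into $k$ parts of size at most $\lceil n/k\rceil$. Do the same for $b_i$. Count the uncovered charts in each of the $k^2$ intersections of two parts.
\end{itemize}
A count of the first kind has variance at most $n$. The events $i\in R$ and $j\in R$, where $i=j$ is allowed, have covariance
$$
\Pr(i,j\in R)\Bigl(1-\prod_{X\ni i,j}(1-\alpha x_X)\Bigr)\le\sum_{X\ni i,j}x_X.
$$
So a count of the second kind has variance at most $\sum_Xx_X|X|^2\le2n/\delta$.

Let $Z$ be the sum of the squared deviations of all counts from their means. Its expectation is $O(k^2n)$. Write $\xi_X$ for the indicator that $X$ is chosen. Then $Z$ is a linear combination of polynomially many products of factors $\xi_X$ and $1-\xi_X$, so its conditional expectations are computable in polynomial time. Fix the $\xi_X$ one by one without increasing the conditional expectation. We obtain a choice with $Z=O(k^2n)$. By the Cauchy--Schwarz inequality, the absolute deviations sum to $O(k^2\sqrt n)=O(n^{5/6})$.

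The blocks with $a(X)>t$ are covered by segments whose total weight exceeds their own by at most $n/k+1$. The same holds for $b(X)>1-t$. This gives the bound on $\Phi$. The set $S\cap\Pi$ consists of whole intersections of parts and at most $4\lceil n/k\rceil$ further charts. This gives the bound on $R$. Finally, keep each covered chart in only one chosen block, which does not increase $\Phi$.\qed
\end{proof}

\begin{theorem}\label{t3}
For every $\varepsilon>0$ there are constants $\delta$ and $C_\varepsilon$ such that, for arbitrary charts, $A_\delta$ builds in polynomial time a packing of length at most $(1+\ln\frac32+\varepsilon)OPT+C_\varepsilon$.
\end{theorem}
\begin{proof}
Let $S$ be the instance after step 1, and let $N$ be its optimum. By Lemma~\ref{glue}, $N\le(1+16\delta)OPT+2$, where $OPT$ refers to the input.

Assign $S$ to the slots of the family $\mathcal T$ of Lemma~\ref{temp}. The slot coordinates cut $(0,1]^2$ into $O(1)$ boxes, each a product of intervals of the form $(c,c']$. Charts in the same box fit the same slots.

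Call two members of $\mathcal T$ equivalent if they are copies of one template and contain equally many charts from each box. There are $O(1)$ equivalence classes. Keep two thirds of each class, rounded up. The kept family has $\Phi\le\frac23\Phi(\mathcal T)+O(1)$. It contains at least $\frac23|S\cap\Pi|$ charts from each of the boxes $\Pi$, and any chart of $R\cap\Pi$ can take the slot of any of these.

By Lemma~\ref{sample}, the kept family therefore holds all but $O(n^{5/6})$ charts of $R$. Give the remaining charts universal templates, and drop all unused templates. The resulting family is among those examined in step 3. Since $n\le N/\delta$, the partition in step 4 has
$$
\Phi\le\alpha N+\tfrac23\bigl(\tfrac32+\delta\bigr)N+O(N^{5/6})\le\bigl(1+\ln\tfrac32+2\delta\bigr)N+O(1).
$$
Lemma~\ref{order} and the chart removed in step 1 add at most three cells. A packing of the glued instance is also a packing of the input, so it remains to take $\delta$ small enough.\qed
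\end{proof}

\section{Algorithm $A$}
By Theorem~\ref{t3} with $\varepsilon=0.05$, there are $\delta$ and an integer $L_0\ge4$ such that $A_\delta$ is 3/2-approximate whenever $OPT\ge L_0$. Algorithm $A$ returns the shortest of the following packings.
\begin{enumerate}
\item The packing built by $A_\delta$.
\item If the total area is at most $L_0$, an optimal packing of $S_{\delta'}$, where $\delta'=1/(8L_0)$. This instance has at most $8L_0^2+1$ charts and is solved by enumeration.
\item The packing of length 2, if $S$ is a block.
\item The packing of Lemma~\ref{three}, if its procedure finds one.
\end{enumerate}

\begin{lemma}\label{three}
There is a polynomial procedure that finds a packing of length at most 4 whenever $OPT=3$.
\end{lemma}
\begin{proof}
Let $X,Y$ be an optimal packing. Since $b(X)+a(Y)\le1$, we may assume $a(Y)\le1/2$, after also trying the reflected instance. If $|Y|\le16$, we find $Y$ by enumeration.

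Otherwise, guess by enumeration a set $H$ of 16 charts of $Y$ with the highest second bars. Guess also the set $H'$ of charts of $Y$ with $a_i>1/16$, which has at most 7 members. Call a chart outside $H\cup H'$ \emph{free} if $a_i\le1/16$ and $b_i\le\min_{j\in H}b_j$. Every chart of $Y\setminus(H\cup H')$ is free.

Assign $H\cup H'$ to the second block and the other non-free charts to the first. Distribute the free charts fractionally, subject to the four constraints
$$
a(X)\le1,\qquad b(X)+a(Y)\le1,\qquad b(Y)\le1,\qquad a(Y)\le1/2.
$$
For the correct guess this polytope is nonempty. At a vertex, the set $D$ of fractional charts has at most four members, so $a(D)\le1/4$. Let $X'$ and $Y'$ be the sets of charts assigned entirely to the first and to the second block.

Let $H_1$ consist of four charts of $H$ with the lowest second bars. Then $b(D)\le b(H_1)\le b(H)/4\le1/4$. Consider the sequence
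$$
X',\qquad H_1,\qquad(Y'\setminus H_1)\cup D.
$$
Its first two cells have loads at most $a(X')\le1$ and $b(X')+a(Y')\le1$. The third has load at most $1/4+1/2+1/4$. The fourth has load $b(Y')-b(H_1)+b(D)\le1$. So it is a packing of length 4.\qed
\end{proof}

\begin{theorem}\label{t4}
For arbitrary charts, algorithm $A$ builds a 3/2-approximate solution of the 2-BCPP in polynomial time.
\end{theorem}
\begin{proof}
If $OPT\ge L_0$, the first packing suffices. If $4\le OPT\le L_0$, then by Lemma~\ref{glue} the second has length at most $OPT+2\le\frac32OPT$. The third and the fourth cover $OPT=2$ and $OPT=3$.\qed
\end{proof}

As noted in \cite{EMNP2}, no smaller ratio is possible for arbitrary charts unless P=NP. To see this, take an instance of \textsc{Partition} with numbers $s_i\in(0,1]$ that sum to 2, and put $a_i=b_i=s_i$. If the numbers can be split equally, then $OPT=4$. Otherwise $OPT\ge6$, because every chart has a bar in an even cell and two even cells do not suffice.

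\section{Conclusion}
For big charts, the least additive error achievable in polynomial time is of order $\sqrt{OPT}$ unless P=NP, and every fixed ratio above 1 is achievable. For arbitrary charts, the ratio 3/2, obtained in \cite{EMNP2} for big charts, is achievable and is optimal unless P=NP.

We do not know whether the asymptotic ratio $1+\ln(3/2)+\varepsilon$ for arbitrary charts can be lowered. It would also be useful to reach our guarantees with fast combinatorial algorithms.

\end{document}
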